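# Necessary and Sufficient Conditions for Uniform Tracking and Mobile Formation Control of Non-holonomic Vehicles with Input Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies trajectory tracking and mobile formation control for planar unicycles with inputs restricted to $0<a\le v\le b$ and $|\omega|\le w$. The desired motion must respect these limits, but it may saturate them. Firstly, we determine all references that can be tracked from every initial pose with uniform asymptotic stability, when the reference is known in advance. There are exactly two obstructions in the long-time behavior of the reference: a permanent turn at the maximal rate, and top-speed straight motion with full loops inserted, opposite loops being separated by a minimum time. Secondly, we consider strict rigid-body formations whose leader has a constant ratio of linear to angular speed. Such a formation can be uniformly attained if and only if the leader's angular speed stays below each follower's limit on average. An explicit distributed feedback on a directed tree then attains it exponentially, without preview. Finally, under a turn-rate margin, we give explicit feedback laws that converge exponentially for every reference, and every strict rigid-body formation, for which any controller does so.

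## I. Introduction

Fixed-wing aircraft and many ground vehicles move forward with a speed between two positive limits and turn at a bounded rate. A controller corrects errors with the part of this range that the desired motion leaves unused. This paper asks how much must be left.

First, consider trajectory tracking. Peng, Sun, Guo and Geng [1, Theorem 1] give a forward motion controller. They assume that a virtual input never vanishes, exclude one initial heading error, and do not prescribe the input limits. Prescribed limits are treated in [2], and with a positive minimum speed in [3], [4]. These designs keep the reference inputs a fixed distance inside the limits and spend the difference on feedback. This rules out vehicles of fixed speed, as well as references that use the maximal turn rate, such as Dubins paths. Path following for fixed-speed vehicles (see [5] for recent work) does not regulate the timing along the path.

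Next, consider formations. The main formation result of [1], its Theorem 2, achieves strict rigid-body motion on a directed tree when the leader's speed ratio $v_0/\omega_0$ is constant, under the same restrictions. Yu and Liu [6], [7] handle prescribed limits on directed graphs, again with margins. He, Li, Wang and Geng [8] give conditions under which a rigid-body formation in three dimensions can be maintained within input limits, together with a controller on acyclic graphs. Circular formations at constant speeds are studied in [9]–[11]. We know of no earlier characterization of the maintainable formations that can also be reached stably.

The contributions are as follows.

1. Theorem 1 characterizes the uniformly trackable references among all admissible ones. It assumes no margin and allows $a=b$. Proposition 1 gives the corresponding result for formations with weak or strict rigid-body motion. The necessity holds for every controller. The sufficiency uses the future of the reference and gives exact tracking after a finite time.

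2. Theorem 3 is a sharp form of [1, Theorem 2] under prescribed limits. For a constant speed ratio, a distributed feedback converges exponentially from all initial poses whenever any controller, even a centralized one with preview, attains the formation uniformly.

3. Theorems 2 and 4 assume a turn-rate margin but no speed margin. They characterize exponential convergence for general references and general strict formations, and achieve it by explicit feedback.

Several of the tools are classical. Lemma 2 is a maximum principle analysis of the kind carried out for the Dubins vehicle [12] in [13], [14], and for variable speed in [15]. Rearranging arcs to show that a path is not extremal is also familiar from that literature. The use of limit motions follows the method of limiting equations [16]. The feedback laws adapt the Lyapunov designs of [2], [4] and the virtual centers of [9], [10].

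Section II formulates the problem. Section III treats two vehicles and Section IV treats formations. Section V gives examples, and Section VI concludes.

## II. Background and Problem Formulation

### A. Notations

The plane is identified with $\mathbb C$, with Euclidean inner product $\langle\cdot,\cdot\rangle$. We write $x^\pm=\max\{\pm x,0\}$. A pose is $g=(p,\theta)\in SE(2)$, and along a trajectory $\theta$ is a continuous real function. The distance between poses is
$$d(g,g')=|p-p'|+\operatorname{dist}(\theta-\theta',2\pi\mathbb Z).$$
It is invariant under rigid displacements $g\mapsto Ag$, $A\in SE(2)$. Statements about inputs hold almost everywhere.

A system with state $\xi$ is *exponentially stable on balls* if for every $R$ there are $C,\lambda>0$ such that $|\xi(t)|\le Ce^{-\lambda(t-t_0)}|\xi(t_0)|$ whenever $t\ge t_0\ge0$ and $|\xi(t_0)|\le R$.

### B. Problem Description

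A vehicle obeys
$$\dot p=ve^{\mathrm i\theta},\qquad \dot\theta=\omega,\qquad (v,\omega)\in U=[a,b]\times[-w,w],\tag{1}$$
where $0<a\le b$ and $w>0$. A *motion* is a solution of (1) with measurable inputs. A *reference* $g_r$ is a motion on $[0,\infty)$.

**Definition 1.** The reference is *uniformly trackable* if to each $t_0\ge0$ and each initial pose one can assign a motion $g$ on $[t_0,\infty)$ so that $D(t)=d(g(t),g_r(t))$ has the following properties, with constants independent of $t_0$.

- (P1) For each $\eta>0$ there is $\delta>0$ such that $D(t_0)\le\delta$ implies $D(t)\le\eta$ for $t\ge t_0$.
- (P2) For all $R,\eta>0$ there is $T$ such that $D(t_0)\le R$ implies $D(t)\le\eta$ for $t\ge t_0+T$.

It is *exponentially trackable* if the motions can be assigned so that, for every $R$, there are $C,\lambda>0$ with $D(t)\le Ce^{-\lambda(t-t_0)}D(t_0)$ whenever $D(t_0)\le R$.

Any admissible controller that makes the error uniformly globally asymptotically stable provides an assignment with (P1) and (P2).

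For a formation, let vehicle $0$ be a leader with bounded inputs and $v_0>0$. Follower $k\in\{1,\dots,n\}$ has input set $U_k=[a_k,b_k]\times[-w_k,w_k]$ and a desired constant position $l_k\in\mathbb C$ in the leader's frame. Put $l_0=0$. The desired trajectory $\tilde g_k$, called the adjoint orbit in [1], is
$$\tilde p_k=p_0+e^{\mathrm i\theta_0}l_k,\qquad \tilde\theta_k=\theta_0+\beta_k,\qquad \tilde v_ke^{\mathrm i\beta_k}=v_0+\mathrm i\omega_0l_k.\tag{2}$$
This is a formation with *weak* rigid-body motion. The motion is *strict* if all $\beta_k$ are constant.

**Assumption 1.** For each follower $k$, the orbit $\tilde g_k$ is a motion for $U_k$.

This says only that the formation can be maintained once it is formed. We call the formation *uniformly* or *exponentially attainable* if Definition 1 holds for the followers jointly, with $D=\sum_kd(g_k,\tilde g_k)$.

## III. Two-Vehicle Case: Forward Motion Tracking under Input Limits

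### A. Trackable references

**Definition 2.** A *limit motion* of $g_r$ is a locally uniform limit on $\mathbb R$ of $A_mg_r(t_m+\cdot)$, where $t_m\to\infty$ and $A_m\in SE(2)$.

We use the following compactness fact repeatedly. A sequence of motions with bounded positions at time $0$ has a subsequence whose poses converge locally uniformly and whose inputs converge weak-\*. The limit is a motion, because $U$ is compact and convex and (1) is linear in the inputs. The set of limit motions is invariant under time shifts and rigid displacements. By a diagonal argument it is closed under locally uniform limits.

Let $\nu(\theta)=b$ if $\cos\theta\ge0$ and $\nu(\theta)=a$ otherwise, and put
$$h(\theta)=\nu(\theta)\cos\theta=\max_{a\le v\le b}v\cos\theta .$$
The function $h$ is even and $2\pi$-periodic. It decreases strictly from $b$ to $-a$ on $[0,\pi]$.

**Definition 3.** Up to a rigid displacement, four types of motion on $\mathbb R$ are distinguished.

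- A *saturated turn* has $\omega\equiv w$ or $\omega\equiv-w$, with any admissible speed.
- A *looped dash* has $v=\nu(\theta)$, and each component of $\{t:\theta(t)\notin2\pi\mathbb Z\}$ is an interval of length $2\pi/w$ on which $\omega\equiv w$ or $\omega\equiv-w$. These intervals are its *loops*. Elsewhere it moves straight at speed $b$. A *gap* is the interval, possibly a point, between two consecutive loops of opposite senses.
- A *zigzag* has $v=\nu(\theta)$, and $\theta$ is a triangular wave of slopes $\pm w$ between $\pi-\alpha$ and $\pi+\alpha$, where $0<\alpha<\pi$.
- A *slow line* has $\omega\equiv0$ and $v\equiv a$.

A motion is *stiff* if it is a saturated turn, or a looped dash whose gaps all have length at least some $\tau>0$. In particular, a looped dash without gaps is stiff.

The main result of this section rests on four lemmas. The first shows that stiff motions are obstructions.

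**Lemma 1.** *Let $\bar g$ be stiff. After a time shift, there is $\eta>0$ such that, arbitrarily near $\bar g(0)$, there are poses from which no motion $g$ satisfies both $d(g,\bar g)\le\eta$ on $[0,\infty)$ and $d(g(t),\bar g(t))\to0$.*

*Proof.* We take $\eta\le1$. If $g$ satisfies both conditions, then $\psi=\theta-\bar\theta$, chosen with $|\psi(0)|\le\eta$, stays in $[-\eta,\eta]$ and tends to zero.

If $\bar\omega\equiv w$, then $\psi$ is nonincreasing, so poses with $\psi(0)<0$ have the required property. The case $\bar\omega\equiv-w$ is symmetric.

Now let $\bar g$ be a looped dash with gaps of length at least $\tau$, and take $\eta=\min\{1,w\tau/2\}$. If there are loops, let one start at time $0$. Write $x=\operatorname{Re}p$ and
$$G=b-h\ge0,\qquad F(\theta)=\frac1w\int_0^\theta G,\qquad \Phi_s=x-\bar x+s\big(F(\theta)-F(\bar\theta)\big),\quad s=\pm1 .$$
Every motion satisfies
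$$\frac{d}{dt}\big(x+sF(\theta)\big)\le b-G(\theta)\Big(1-\frac{s\omega}{w}\Big)\le b .$$
For $\bar g$ the derivative equals $b$ on straight pieces and on loops with $\bar\omega=sw$. Hence $\Phi_s$ is nonincreasing on those intervals.

On a gap $[t_1,t_2]$ we have $\bar\theta\in2\pi\mathbb Z$, so $F(\theta)-F(\bar\theta)=F(\psi)$. Since $F$ is odd and increasing,
$$\Phi_{-s}(t_2)-\Phi_s(t_1)\le-\int_{t_1}^{t_2}G(\psi)\,dt+F(|\psi(t_1)|)+F(|\psi(t_2)|).\tag{3}$$
Here $|\dot\psi|\le w$, and $G$ is even and increasing on $[0,\pi]$. Therefore
$$\int_{t_1}^{t_1+\eta/w}G(\psi)\,dt\ge\int_0^{|\psi(t_1)|/w}G\big(|\psi(t_1)|-wt\big)\,dt=F(|\psi(t_1)|).$$
Likewise the integral over $[t_2-\eta/w,t_2]$ is at least $F(|\psi(t_2)|)$. These intervals do not overlap, so the right side of (3) is nonpositive.

Let $s(t)$ be the sense of the last loop started at or before $t$, with $s\equiv1$ if there are no loops. We have shown that $\Phi_{s(t)}(t)\le\Phi_{s(0)}(0)$ for $t\ge0$. For the initial pose $(\bar p(0)-\delta,\bar\theta(0))$ with $\delta>0$, the right side is $-\delta$. Convergence would make the left side tend to zero, a contradiction. $\square$

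Call a motion $g$ *$\eta$-flexible* on $[-L,L]$ if every pose in some neighborhood of $g(L)$ is the end pose of a motion $g'$ on $[-L,L]$ with $g'(-L)=g(-L)$ and $d(g',g)\le\eta$ throughout.

**Lemma 2.** *Let $\eta>0$. If a motion $g$ on $\mathbb R$ fails to be $\eta$-flexible on $[-L,L]$ for all large $L$, then it has one of the four types in Definition 3.*

*Proof.* Fix a large $L$, and let $u$ be the input of $g$. The map $\mathcal E$ from inputs in $L^\infty([-L,L])$ to end poses in $\mathbb C\times\mathbb R$, starting from $g(-L)$, is smooth. Its derivative at $u$ is
$$\mathcal E'(\delta v,\delta\omega)=\Big(\int\big[e^{\mathrm i\theta}\delta v+\mathrm i\,(p(L)-p)\,\delta\omega\big]dt,\ \int\delta\omega\,dt\Big).$$
The set $K=\{\mathcal E'(u'-u):u'\text{ admissible}\}$ is convex and contains $0$.

Suppose $0$ is interior to $K$. Using a simplex in $K$ around $0$, choose a closed ball $B$ centered at $0$ and admissible inputs $u_y$, affine in $y\in B$, with $\mathcal E'(u_y-u)=y$. As $\epsilon\downarrow0$, the maps
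$$y\mapsto\epsilon^{-1}\big[\mathcal E(u+\epsilon(u_y-u))-\mathcal E(u)\big]$$
converge uniformly to the identity on $B$. By Brouwer's theorem their images contain $\frac12B$ for small $\epsilon$. The corresponding motions converge uniformly to $g$, so $g$ is $\eta$-flexible, contrary to the hypothesis.

Thus a nonzero linear functional is nonpositive on $K$. By the formula for $\mathcal E'$, there is $(\Lambda,\phi_0)\in\mathbb C\times\mathbb R$ of unit norm such that, for all admissible $(v',\omega')$,
$$\int_{-L}^L\big[(v'-v)\langle\Lambda,e^{\mathrm i\theta}\rangle+(\omega'-\omega)\phi\big]dt\le0,\qquad \phi=\phi_0-\langle\Lambda,\mathrm ip\rangle .$$
Let $L\to\infty$ along a sequence on which $(\Lambda,\phi_0)$ converges. For the limit pair, the inequality holds for every admissible input that differs from $u$ on a bounded set. Hence, on all of $\mathbb R$, $v$ maximizes $v\langle\Lambda,e^{\mathrm i\theta}\rangle$ and $\omega$ maximizes $\omega\phi$.

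If $\Lambda=0$, then $g$ is a saturated turn. Otherwise, rotate the plane and rescale the pair so that $\Lambda=1$. Then $\dot\phi=v\sin\theta$, and $\omega=w\operatorname{sgn}\phi$ where $\phi\ne0$.

The derivative of a Lipschitz function vanishes almost everywhere on each level set. So almost everywhere on $\{\cos\theta=0\}$ we obtain in turn $\omega=0$, $\phi=0$, $\dot\phi=0$ and $\sin\theta=0$. This set is therefore null, and $v=\nu(\theta)$. It follows that $\frac d{dt}h(\theta)=-\omega\dot\phi=-\frac d{dt}(w|\phi|)$. Thus
$$H=h(\theta)+w|\phi|\ge-a$$
is constant. There are four cases.

(i) If $H>b$, then $\phi$ never vanishes, and $g$ is a saturated turn.

(ii) If $H=b$, then $\phi=0$ exactly when $\theta\in2\pi\mathbb Z$. On each complementary interval $\omega\equiv w$ or $\omega\equiv-w$, so $g$ is a looped dash.

(iii) If $-a<H<b$, choose $\alpha\in(0,\pi)$ with $h(\pi\pm\alpha)=H$. Modulo $2\pi$, the heading stays in $[\pi-\alpha,\pi+\alpha]$, and $\phi=0$ exactly at the endpoints. There $\sin\theta\ne0$, so $\phi$ is strictly monotone near each zero and changes sign. Thus $g$ is a zigzag.

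(iv) If $H=-a$, then $\theta\equiv\pi$ modulo $2\pi$, and $g$ is a slow line. $\square$

Lemma 2 uses only first-order variations. The next lemma removes the obstructions that are not stiff.

**Lemma 3.** *Suppose no limit motion of $g_r$ is stiff. Then for every $\eta>0$, each limit motion $\bar g$ is $\eta$-flexible on some interval $[-L,L]$.*

*Proof.* Suppose not. Call $g'$ a *detour* if it is a motion that equals $\bar g$ outside a bounded interval and satisfies $d(g',\bar g)\le\eta/2$. If a detour were $\eta/2$-flexible on a large interval, then $\bar g$ would be $\eta$-flexible there. By Lemma 2, every detour, including $\bar g$ itself, has one of the four types. We construct a detour that has none of them. By hypothesis, $\bar g$ is not a saturated turn.

*Case 1: $\bar g$ is a slow line.* Then $a<b$, since otherwise $\bar g$ is stiff. On $[0,2\pi]$ use
$$\theta'=\bar\theta+\zeta\sin t,\qquad v'=2\pi a\Big/\int_0^{2\pi}\cos(\zeta\sin t)\,dt .$$
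For small $\zeta>0$ this is admissible and close to $\bar g$. It has the same end pose, since $\int_0^{2\pi}\sin(\zeta\sin t)\,dt=0$. All four types have $\omega\in\{0,\pm w\}$, and this detour does not.

*Case 2: $\bar g$ is a zigzag or a looped dash.* In the latter case, for every $\tau>0$ there are gaps shorter than $\tau$ at arbitrarily late times. Indeed, suppose all late gaps had length at least $\tau$. Take forward shifts of $\bar g$ along which the starting times and senses of the loops converge on bounded intervals. After translation they converge to a looped dash with gaps of length at least $\tau$, which is a stiff limit motion of $g_r$.

A *bump* is an interval $[s_1,s_2]$ on which the heading turns through an angle $\zeta>0$ at full rate, is constant for a possibly zero time, and turns back through $\zeta$ at full rate. There are bumps of arbitrarily small duration $\Delta=s_2-s_1$, around a peak of the zigzag or around a short gap. On a later slope or loop there is a time $s_3>s_2$ such that
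$$\bar\theta(s_3)=\bar\theta(s_1)\pmod{2\pi},$$
and $\bar\omega$ is constant and equal to $\pm w$ near $s_3$.

Exchange the order of the input segments on $[s_1,s_2]$ and $[s_2,s_3]$. Each segment still starts with its original heading modulo $2\pi$, so it produces its original displacement. The new motion $g'$ therefore rejoins $\bar g$ at time $s_3$. On $[s_1,s_3-\Delta]$,
$$\theta'(t)=\bar\theta(t+\Delta),\qquad p'(t)=\bar p(t+\Delta)-\bar p(s_2)+\bar p(s_1).$$
On $[s_3-\Delta,s_3]$ both motions are within $(b+w)\Delta$ of their common end pose. Hence $d(g',\bar g)\le2(b+w)\Delta$ everywhere, and $g'$ is a detour for small $\Delta$.

One of the two arcs of the moved bump has sense opposite to $\bar\omega(s_3)$. It is a maximal full-rate arc of $g'$, with angle $\zeta\le w\Delta/2$. For small $\Delta$ we have $\zeta<2\pi$, so $g'$ is not a saturated turn, a looped dash or a slow line. The unchanged tail of $g'$ contains arcs of angle greater than $\zeta$, whereas all maximal arcs of a zigzag have equal angles. So $g'$ is not a zigzag either. $\square$

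**Lemma 4.** *Suppose no limit motion of $g_r$ is stiff. For every $\eta>0$ there are $T,\delta>0$ such that, for every $t_0\ge0$, any pose within $\delta$ of $g_r(t_0)$ can be steered onto the reference by time $t_0+T$, with error at most $\eta$ throughout.*

*Proof.* Call $[s,t]$ a *$\delta$-gate* if every pose within $\delta$ of $g_r(s)$ can be steered to $g_r(t)$ during $[s,t]$ with error at most $\eta$. We claim that, for some integer $m$, every interval of length $2m$ in $[0,\infty)$ contains a $1/m$-gate.

Otherwise there are intervals $[t_m-m,t_m+m]$ without such a gate. Since $t_m\ge m$, a subsequence of suitably displaced shifts $g_m=A_mg_r(t_m+\cdot)$ converges to a limit motion $\bar g$. By Lemma 3, $\bar g$ is $\eta/3$-flexible on some $[-L,L]$.

For a pose $q$ within $1/m$ of $g_m(-L)$, let $A$ be the displacement with $A\bar g(-L)=q$. As $m\to\infty$, $A$ tends to the identity uniformly in $q$. So for large $m$ there is a motion $g$ from $\bar g(-L)$ to $A^{-1}g_m(L)$ within $\eta/3$ of $\bar g$. The motion $Ag$ joins $q$ to $g_m(L)$, and for large $m$
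$$d(Ag,g_m)\le\eta/3+d(A\bar g,\bar g)+d(\bar g,g_m)\le\eta .$$
Thus $[t_m-L,t_m+L]$ is a $1/m$-gate. This contradiction proves the claim.

Put $T=2m$. From time $t_0$, apply the reference inputs until a gate in $[t_0,t_0+T]$ begins. The heading error stays constant, so $D\le(1+bT)D(t_0)$ during this phase. It suffices to take $\delta=\min\{\eta,1/m\}/(1+bT)$. $\square$

**Theorem 1.** *A reference for (1) is uniformly trackable if and only if none of its limit motions is stiff. In that case the motions in Definition 1 can be chosen to coincide with the reference after a finite time.*

*Proof.* *Necessity.* Suppose $g_r$ is uniformly trackable and $\bar g=\lim A_mg_r(t_m+\cdot)$ is stiff. Choose the time origin and $\eta$ by Lemma 1, and $\delta$ by (P1). Let $q$ be any pose with $d(q,\bar g(0))<\delta$. Take the motions assigned to the poses $A_m^{-1}q$ at times $t_m$, shift them to time $0$ and displace them by $A_m$. A subsequence converges to a motion $g$ from $q$. By (P1), $d(g,\bar g)\le\eta$, and by (P2), $d(g(t),\bar g(t))\to0$. This contradicts Lemma 1.

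*Sufficiency.* Let $T_m,\delta_m$ be given by Lemma 4 for $\eta=1/m$, with $\delta_m$ strictly decreasing to zero. The same constants work for every displaced copy $Ag_r$.

We first capture the reference from an arbitrary pose. At any time the vehicle lies on exactly one copy. Rotate this copy about the vehicle's position through an angle at most $\delta_1$. By Lemma 4, the vehicle can join the rotated copy within time $T_1$.

The heading difference between a copy and $g_r$ is constant. Hence after $N=\lceil\pi/\delta_1\rceil$ such steps the vehicle can be on a translate of $g_r$, at distance at most $D(t_0)+2bNT_1$ from it. Successive translations of length at most $\delta_1$ then bring it onto $g_r$. The total time is at most $C(1+D(t_0))$, with $C$ independent of $t_0$.

Use this procedure if $D(t_0)>\delta_1$. If $\delta_{m+1}<D(t_0)\le\delta_m$, use Lemma 4 with $\eta=1/m$. Once the error is zero, apply the reference inputs.

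If $D(t_0)\le\delta_m$, the error never exceeds $1/m$. If $\delta_m<D(t_0)\le R$, it vanishes after a time $\max\{T_1,\dots,T_m,C(1+R)\}$. This proves (P1) and (P2). $\square$

**Corollary 1.** *Suppose $|\omega_r|\le w-\epsilon$ for some $\epsilon>0$. Then $g_r$ is uniformly trackable if and only if $\sup_{t\ge0}|p_r(t+T)-p_r(t)|<bT$ for some $T>0$.*

*Proof.* Limit motions inherit the bound on $\omega_r$, so the only possible stiff one is a straight line at speed $b$. The stated inequality excludes it. If the inequality fails for every $T$, there are intervals of length $2m$ with displacement at least $2bm-1/m$. Center them at time $0$ and rotate the displacements onto the positive real axis. A resulting limit motion has $\operatorname{Re}\dot p\equiv b$, so it is such a line. $\square$

### B. Control input design

We now give a feedback without preview, assuming $|\omega_r|\le w-\epsilon$. Let $P=p-p_r$. The heading error $\psi=\theta-\theta_r$ is initialized in $(-\pi,\pi]$ and continued as a real variable. Define
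$$z=\frac{e^{-\mathrm i\theta}P}{\sqrt{1+|P|^2}},\qquad \chi(\psi)=\mathrm i\int_0^1e^{-\mathrm is\psi}ds,\qquad X=\operatorname{Re}z,\qquad Y=\langle z,\chi(\psi)\rangle .$$
Choose gains $\kappa_1,\kappa_2>0$ with $\kappa_1b+\kappa_2\le\epsilon$, and set
$$v=v_r+(b-v_r)X^--(v_r-a)X^+,\qquad \omega=\omega_r-\kappa_1v_rY-\kappa_2\tanh\psi .\tag{4}$$
Since $|X|,|Y|\le1$, these inputs lie in $U$.

### C. Stability analysis

Let $\xi=(P,\psi)$. Since $\psi\chi(\psi)=1-e^{-\mathrm i\psi}$, the error system is
$$\dot P=e^{\mathrm i\theta}\big[v-v_r+v_r\psi\chi(\psi)\big],\qquad \dot\psi=-\kappa_1v_rY-\kappa_2\tanh\psi .\tag{5}$$
For $W=\kappa_1(\sqrt{1+|P|^2}-1)+\psi^2/2$, the terms in $Y$ cancel and
$$\dot W=-\kappa_1\big[(b-v_r)(X^-)^2+(v_r-a)(X^+)^2\big]-\kappa_2\psi\tanh\psi\le0 .\tag{6}$$

**Theorem 2.** *Suppose $|\omega_r|\le w-\epsilon$ for some $\epsilon>0$. The following are equivalent.*

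*(i) The reference is exponentially trackable.*

*(ii) No limit motion is a straight line with $v\equiv a$ or with $v\equiv b$.*

*(iii) The system (5) under the inputs (4) is exponentially stable on balls.*

*Proof.* Clearly (iii) implies (i).

Assume (i), and suppose a limit motion is such a line, with heading $0$. As in the proof of Theorem 1, the exponential estimate passes to this line. If its speed is $b$, a vehicle starting behind it cannot catch up. If its speed is $a$, start a small distance $\delta$ ahead with heading $0$. Then $|\psi|\le C\delta e^{-\lambda t}\le1$, so $\operatorname{Re}\dot p-a\ge-a\psi^2/2$. The lead never falls below $\delta-aC^2\delta^2/(4\lambda)$, which is positive for small $\delta$. Both cases contradict convergence, so (ii) holds.

Assume (ii). There is $T$ such that no uniform limit of displaced reference segments of duration $T$ is straight with $v\equiv a$ or $v\equiv b$. Otherwise, centering longer and longer segments would give a limit motion excluded by (ii).

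Fix a sublevel set of $W$. It is compact and forward invariant, and $W$ is comparable to $|\xi|^2$ on it. It suffices to find $c>0$ with $W(t+T)\le(1-c)W(t)$ for all solutions in this set and all $t\ge0$.

If there is no such $c$, there are solutions $\xi_m$ on intervals shifted to $[0,T]$, with $r_m=|\xi_m(0)|>0$, along which $W$ decreases by $o(r_m^2)$. After displacement and passage to a subsequence, $r_m$ converges, and the reference segments converge to a motion with heading $\bar\theta$ and speed $\bar v$.

By (4) and (6), both $\psi_m/r_m$ and $(v_m-v_{r,m})/r_m$ tend to zero in $L^2$. Since $|\xi_m|\le Cr_m$, the functions $\psi_m/r_m$ are equi-Lipschitz, so they tend to zero uniformly. By (5), along a further subsequence $P_m/r_m$ converges uniformly to a constant unit vector. Hence, for some constant $Q\ne0$, uniformly on $[0,T]$,
$$X_m/r_m\to\bar X=\langle Q,e^{\mathrm i\bar\theta}\rangle,\qquad Y_m/r_m\to\bar Y=\langle Q,\mathrm ie^{\mathrm i\bar\theta}\rangle .$$

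Integrate the second equation of (5), divide by $r_m$ and pass to the limit. This gives $\int_0^t\bar v\bar Y=0$ for all $t$, so $\bar Y\equiv0$. Thus $\bar\theta$ is constant and $\bar X$ is a nonzero constant. In the same way, (6) gives
$$\int_0^T\big[(b-\bar v)(\bar X^-)^2+(\bar v-a)(\bar X^+)^2\big]dt=0 .$$
So $\bar v\equiv b$ or $\bar v\equiv a$, contrary to the choice of $T$. This proves (iii). $\square$

**Remark 1.** Condition (ii) holds whenever $a<\inf v_r$ and $\sup v_r<b$, but it also permits a permanently saturated speed. Compared with [1, Theorem 1], the law (4) has no singular point, excludes no initial heading, and needs no derivative of $v_r$. Its only memory is the continuous real value of $\psi$.

## IV. Mobile Formation Coordination under Input Limits

### A. Attainable formations

**Proposition 1.** *Under Assumption 1, a formation with weak or strict rigid-body motion is uniformly attainable if and only if no follower's adjoint orbit $\tilde g_k$ has a limit motion that is stiff for $U_k$.*

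*Proof.* Suppose the formation is uniformly attainable. Starting all followers other than $k$ on their orbits shows that $\tilde g_k$ is uniformly trackable. Conversely, the assignments for the individual followers can be used simultaneously. Now apply Theorem 1. $\square$

The motions in Proposition 1 use the leader's plan. From now on the formation is strict, and the vehicles form a directed tree rooted at the leader. Follower $k$ uses only the relative pose and current inputs of its parent $j$.

Each follower initializes
$$\psi_{kj}=\theta_k-\theta_j-(\beta_k-\beta_j)$$
in $(-\pi,\pi]$ and continues it as a real variable. Choosing the real headings accordingly along the tree, we have $\psi_{kj}=\psi_k-\psi_j$, where $\psi_k=\theta_k-\tilde\theta_k$. Also $|\psi_k(t_0)|\le nD(t_0)$.

The following standard cascade estimate carries convergence down the tree.

**Lemma 5.** *Let $\dot\xi=\mathcal F(t,\xi)$ be exponentially stable on balls, with $\mathcal F$ Lipschitz in $\xi$ on bounded sets, uniformly in $t$. Suppose a proper $C^1$ function $W\ge0$ satisfies $\nabla W\cdot\mathcal F\le0$ and $|\nabla W|\le C_0(1+W)$. For all $R,\lambda_0>0$ there are $C,\lambda>0$ such that, if $r\le R$ and*
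$$\dot\xi=\mathcal F(t,\xi)+\gamma(t),\qquad|\xi(t_0)|\le r,\qquad|\gamma(t)|\le re^{-\lambda_0(t-t_0)},$$
*then $|\xi(t)|\le Cre^{-\lambda(t-t_0)}$.*

*Proof.* Since $\frac d{dt}\log(1+W)\le C_0|\gamma|$, the solution stays in a ball determined by $R$ and $\lambda_0$. Choose $T$ so that unperturbed solutions from this ball shrink by at least one half in time $T$. Gronwall's inequality gives a constant $C_1$ with
$$|\xi(t+T)|\le\tfrac12|\xi(t)|+C_1re^{-\lambda_0(t-t_0)} .$$
At intermediate times it gives the same bound with $\frac12$ replaced by a constant. Iteration proves the claim for any positive $\lambda<\min\{\lambda_0,T^{-1}\log2\}$. $\square$

### B. Distributed control for a constant speed ratio

Let $v_0=\rho_0\omega_0$ with $\rho_0$ constant, as in [1, Theorem 2]. The leader's speed may vary and need not be known in advance. By reflection we may assume $\rho_0>0$, so that $\omega_0>0$.

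Put $\rho_k=|\rho_0+\mathrm il_k|$. Then $\tilde v_k=\rho_k\omega_0$, and Assumption 1 reads
$$a_k\le\rho_k\omega_0\le b_k,\qquad \omega_0\le w_k .$$
Define the virtual centers $c_k=p_k+\mathrm i\rho_ke^{\mathrm i\theta_k}$. They satisfy $\dot c_k=(v_k-\rho_k\omega_k)e^{\mathrm i\theta_k}$. Thus $c_0$ is constant, and by (2) it is the center of every adjoint orbit. The control law is
$$v_k=\frac{\rho_k}{\rho_j}v_j,\qquad \omega_k=\frac{v_j}{\rho_j}+\Big(w_k-\frac{v_j}{\rho_j}\Big)\tanh f_k,\qquad f_k=\frac{\langle c_k-c_j,e^{\mathrm i\theta_k}\rangle}{\rho_k}-\psi_{kj}.\tag{7}$$
It requires only the parent's relative pose and linear speed.

**Theorem 3.** *Consider $n+1$ vehicles on a directed tree. Let Assumption 1 hold, and let $v_0=\rho_0\omega_0$ with constant $\rho_0>0$. The following are equivalent.*

*(i) The formation is uniformly attainable.*

*(ii) There are $T,\mu>0$ such that*
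$$\int_t^{t+T}\big(w_k-\omega_0(s)\big)\,ds\ge\mu\qquad\text{for all }t\ge0\text{ and }k=1,\dots,n.\tag{8}$$

*(iii) The inputs (7) are admissible and attain the formation exponentially, in the sense of Section II, from all initial poses.*

*Proof.* Clearly (iii) implies (i). If (8) fails, then for a follower with the smallest $w_k$ there are intervals of length $2m$ on which the integral is at most $1/m$. Centering them gives a limit motion of $\tilde g_k$ that is a saturated turn. By Proposition 1, (i) fails.

Assume (ii). Induction along the tree gives $v_k=\rho_k\omega_0$ for every $k$. Hence
$$\omega_k=\omega_0+M\tanh f_k,\qquad M=w_k-\omega_0\in[0,w_k],$$
and the inputs are admissible.

Let $Z_k=(c_k-c_0)/\rho_k$ and $\xi_k=(Z_k,\psi_k)$. Since
$$p_k-\tilde p_k=\rho_kZ_k-\mathrm i\rho_k\big(e^{\mathrm i\theta_k}-e^{\mathrm i\tilde\theta_k}\big),$$
the norm $|\xi_k|$ is comparable to $|p_k-\tilde p_k|+|\psi_k|$. The dynamics are
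$$\dot\xi_k=M\tanh(f_k)\,\big(-e^{\mathrm i\theta_k},\,1\big),\qquad\theta_k=\tilde\theta_k+\psi_k .\tag{9}$$

First suppose $\xi_j\equiv0$, and drop the index $k$ from the state. Then $f_k$ equals $f=\langle Z,e^{\mathrm i\theta}\rangle-\psi$, and $W=|\xi|^2/2$ satisfies
$$\dot W=-Mf\tanh f\le0 .$$
We claim that on each ball $W$ decreases by a fixed fraction in time $T$.

Otherwise there are solutions $\xi_m$ in the ball, on intervals shifted to $[0,T]$, with $r_m=|\xi_m(0)|>0$ and decrease $o(r_m^2)$. As $f$ is bounded on the ball, $\int M_mf_m^2=o(r_m^2)$. By (9) and the Cauchy–Schwarz inequality, $\int|\dot\xi_m|=o(r_m)$. Along a subsequence, the following limits therefore exist.

- The functions $\xi_m/r_m$ converge uniformly to a constant unit vector $(\bar Z,\bar\psi)$.
- The headings converge uniformly, modulo $2\pi$, to a function $\bar\theta$. It is strictly increasing, because $\omega_0\ge a_k/\rho_k>0$ and the variation of $\psi_m$ tends to zero.
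- The functions $M_m$ converge weak-\* to some $\bar M\ge0$, and $\int\bar M\ge\mu$ by (8).

It follows that $\int\bar M\bar f^2=0$, where $\bar f=\langle\bar Z,e^{\mathrm i\bar\theta}\rangle-\bar\psi$. But $\bar f$ is a nonzero trigonometric polynomial of a strictly increasing angle, so it has finitely many zeros on $[0,T]$. This contradiction proves the claim. Thus (9) with $\xi_j\equiv0$ is exponentially stable on balls.

In general $|f_k-f|\le C|\xi_j|$, so (9) is a perturbation of that system with $|\gamma|\le C|\xi_j|$. Moreover $|\xi_k(t_0)|\le CD(t_0)$, and the leader's error is zero. Lemma 5 and induction along the tree give (iii). $\square$

**Remark 2.** If $v_0$ is bounded away from zero, one can always choose $U_k$ to satisfy Assumption 1 with $w_k>\sup\omega_0$, and then (8) holds. For such leaders Theorem 3 gives the conclusion of [1, Theorem 2] without its hypotheses on the virtual input and the initial attitude. Theorem 3 also applies to any directed graph in which every follower is reachable from the leader, after a spanning tree has been selected.

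### C. General formations with strict rigid-body motion

We finally allow any strict formation, including the parallel and straight line formations of [1]. Assume $|\omega_0|\le w_k-\epsilon$ for all followers, and let $\Pi_I$ denote projection onto an interval $I$. Follower $k$ applies (4), with its own limits and gains, to the reference data
$$\begin{aligned}
\hat p_k&=p_j+e^{\mathrm i(\theta_j-\beta_j)}(l_k-l_j),&\hat\theta_k&=\theta_j+\beta_k-\beta_j,\\
\hat v_k&=\Pi_{[a_k,b_k]}\big|v_je^{\mathrm i\beta_j}+\mathrm i\omega_j(l_k-l_j)\big|,\qquad&\hat\omega_k&=\Pi_{[-w_k+\epsilon,\,w_k-\epsilon]}\,\omega_j .
\end{aligned}\tag{10}$$

**Theorem 4.** *Consider a strict formation on a directed tree. Let Assumption 1 hold, and let $|\omega_0|\le w_k-\epsilon$ for all followers and some $\epsilon>0$. The formation is exponentially attainable if and only if no follower's orbit $\tilde g_k$ has a limit motion that is a straight line with $v\equiv a_k$ or with $v\equiv b_k$. In that case the admissible law (4), (10) attains it exponentially.*

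*Proof.* Necessity follows from Theorem 2, applied to one follower at a time. The projections in (10) make the inputs admissible.

Write $\xi_k=(p_k-\tilde p_k,\psi_k)$ and
$$E_k=|\xi_k|+|v_k-\tilde v_k|+|\omega_k-\omega_0|,\qquad E_0=0 .$$
By (2) and the Lipschitz property of the projections, the data (10) differ from $(\tilde p_k,\tilde\theta_k,\tilde v_k,\omega_0)$ by at most $CE_j$. The law (4) is globally Lipschitz in these data for reference speeds in $[a_k,b_k]$, and it returns the reference inputs at zero error.

Hence $\xi_k$ satisfies (5) for the reference $\tilde g_k$, up to a perturbation with $|\gamma|\le CE_j$. For the same reason, $E_k\le C(|\xi_k|+E_j)$. By Theorem 2 and (6), Lemma 5 applies. Induction along the tree gives $E_k(t)\le Ce^{-\lambda(t-t_0)}D(t_0)$ on each bounded set of initial errors. $\square$

## V. Examples

**Example 1 (a saturated formation).** The simulation in [1] has $\rho_0=1.2$, $\omega_0=0.05$ and $l_1=-0.1-0.1\mathrm i$, so $\rho_1=\sqrt{1.7}$. By Theorem 3, follower 1 can uniformly attain its place at the fixed speed $0.05\rho_1$ exactly when $w_1>0.05$.

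Now keep $\rho_0$ and take
$$\omega_0=0.04+0.01\operatorname{sgn}(\sin t),\qquad [a_1,b_1]=[0.03\rho_1,0.05\rho_1],\qquad w_1=0.05 .$$
The desired speed is always at a limit, and the desired turn rate is at its limit half of the time. Still, (8) holds and the law (7) converges exponentially.

**Example 2 (a figure eight).** Let $a=b$. Let the reference alternate full left and right loops at rate $w$, with a straight piece of duration $\tau\ge0$ between consecutive loops. For $\tau=0$ this is a figure eight of minimal radius. Its limit motions are not stiff, so it is uniformly trackable although both inputs are always saturated.

For every $\tau>0$ its limit motions are stiff, so it is not uniformly trackable. Yet its mean turn rate is zero and its mean velocity has magnitude $b\tau/(\tau+2\pi/w)<b$. A zigzag with $\sin\alpha/\alpha=\tau/(\tau+2\pi/w)$ has the same two averages and is uniformly trackable. These averages therefore cannot replace the condition of Theorem 1.

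**Example 3 (minimum speed).** If $a<b$, a straight reference at speed $a$ is uniformly trackable by Corollary 1, since a vehicle that is ahead can weave. By Theorem 2 it is not exponentially trackable.

## VI. Conclusion

For forward-moving unicycles with box input limits, stiff limit motions are the only obstruction to uniform tracking and to the uniform attainment of maintainable rigid-body formations. For a leader with constant speed ratio, the condition reduces to an average turn-rate margin, and a distributed feedback without preview works whenever it holds. With a pointwise turn-rate margin, explicit feedback laws cover all exponentially trackable references and all exponentially attainable strict formations.

In the remaining cases, our construction uses the future of the reference. We have not determined how much preview those cases require, and collision avoidance is not addressed.
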